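\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=14.5cm]{geometry}
\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\prob}{Pr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\nv}{\mathring{n}_{\mathrm{v}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Germs for T-tessellations: a representation theorem\\ and a Poisson model on the whole plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of Gibbsian T-tessellations was built by analogy with point processes. We replace the analogy by a bijection. Put positive weights on the vertices of a T-tessellation, and keep of each segment only its line, its total weight and its barycentre. Almost every finite marked point pattern arises in this way from exactly one weighted T-tessellation. Geometrically, the T-tessellations supported by $n$ generic lines triangulate a simplex of dimension $2n-1$.

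The image of a Poisson process is a new random T-tessellation. Its density is positive on all generic T-tessellations and is given, with its normalizing constant, by a determinantal formula. Its supporting lines form a Poisson process, and it can be simulated exactly. Every Gibbsian T-tessellation becomes a marked Gibbs point process.

Finally, the new model is shown to converge as the domain increases to the plane. The limit is the only stationary weighted T-tessellation with the prescribed Poisson germs. It is mixing, and its typical segment carries $k$ vertices with probability $(k-1)2^{-k}$.
\end{abstract}

\tableofcontents

\section{Introduction}

In a planar T-tessellation, each end of each segment rests against another segment or against the boundary. Kiêu, Adamczyk-Chauvat, Monod and Stoica \cite{KAMS} proposed to model such tessellations like point patterns, with a reference law and its Gibbs modifications. Their reference law is the completely random T-tessellation (CRTT). Kahn \cite{Kahn} proved that these models are well defined on bounded domains. Kiêu and Adamczyk-Chauvat \cite{KA} then built a pseudolikelihood from splits, merges and flips, and Monte Carlo likelihood inference followed in \cite{AKKPS}.

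The report \cite{KA} also records where the analogy with the Poisson process fails. The normalizing constant of the CRTT is unknown. Its likelihood and pseudolikelihood estimators differ. When it is fitted to a real landscape by pseudolikelihood, it yields too many cells. And the theory is confined to bounded domains.

The purpose of this paper is to show that T-tessellations, presented in \cite{KAMS} as a class which is not germ-based, do have germs. After weights are put on the vertices, T-tessellations and marked point patterns are in one-to-one correspondence, up to null sets. The Poisson process can then be carried over to tessellations. This gives a reference law which defines the same class of models as the CRTT on a bounded domain, and which has none of the four drawbacks above.

Three other models should be compared with it; see \cite{RJ} for a survey. The Gilbert tessellation grows from Poisson germs in the whole plane \cite{SS}, but we know of no closed form for its likelihood. The STIT model \cite{NW} is very tractable, but yields only nested tessellations. The closest earlier model is that of Arak, Clifford and Surgailis \cite{ACS}, which has an explicit positive density and a whole-plane version. Its solvability comes from a Markov evolution and requires an exact balance between the activity of segments and a penalty on length. Here solvability comes from a change of variables. It holds on each line pattern separately, so the activity may be an arbitrary function of the line.

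Several ideas are borrowed. The representation theorem is in the spirit of the Minkowski-type theorem for power diagrams \cite{AHA} and of the polytope of pointed pseudo-triangulations \cite{RSS}. Its proof uses one-dimensional potentials as in \cite{CW}, which turn the problem into a discrete analogue of the segregation of competing species \cite{CTV,AB}. The use of Kato's inequality for uniqueness in such systems is due to Wang and Zhang \cite{WZ}. The algorithm resembles the divisible sandpile \cite{LP}. The determinant involves the random walk on T-graphs of Kenyon and Sheffield \cite{KS}.

Section \ref{sec:germs} proves the representation theorem. Section \ref{sec:poisson} computes the density of the Poisson T-tessellation and draws the consequences for inference. Section \ref{sec:plane} proves existence and uniqueness in the plane. It relies on two estimates: Appendix \ref{app:length} bounds the probability of long segments, and Appendix \ref{app:pinwheel} shows that a cycle of three segments can be reached from any segment.

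\section{T-tessellations as marked point patterns}
\label{sec:germs}

\subsection{Weights and germs}

A domain $D$ is a compact convex polygon with non-empty interior. Let $L=\{l_1,\ldots,l_n\}$ be a pattern of lines meeting that interior. It is always assumed to be generic: no three lines are concurrent, no two meet on $\partial D$, and none contains a corner of $D$. The \emph{nodes} of $L$ are the crossings of two lines in $D$ and the $2n$ ends of the chords $l_i\cap D$.

A T-tessellation $T$ supported by $L$ is identified with its internal segments. These are closed segments $s_i\subset l_i\cap D$ of lengths $|s_i|>0$, with disjoint relative interiors $s_i^\circ$, such that each end of $s_i$ lies on $\partial D$ or in some $s_j^\circ$. In the latter case we write $s_i\to s_j$. The set of these tessellations is $\mathcal{T}(L)$. The $2n$ ends are distinct nodes, and form the vertex set $V(T)$. The number of vertices not on $\partial D$ is $\nv(T)$. Random objects are written in bold.

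A \emph{weighting} is a function $w\geq0$ on the nodes. It defines on $l_i$ the measure
\[
w_i=\sum_{v\in l_i}w(v)\,\delta_v .
\]
Thus a crossing gives the same weight to its two lines. The weighting is \emph{non-crossing} if there is no crossing $v=l_i\cap l_j$ such that $w_i$ and $w_j$ both charge both open half-lines issued from $v$. A \emph{weighted T-tessellation} is a T-tessellation with a weighting that is positive exactly on its vertices. This weighting is non-crossing, and $s_i$ is the convex hull of the support of $w_i$.

\begin{definition}
A germ is a triple $(l,x,m)$ formed by a line $l$, a point $x\in l$ and a mass $m>0$. The germs of a weighting are the triples $(l_i,x_i,m_i)$, where $m_i$ is the total mass of $w_i$ and $x_i$ is its barycentre.
\end{definition}

A germ is just a point marked by a direction and a mass. Choose an arclength coordinate on each line. For $x\in l_i$ with coordinate $y$, let $[x]_i\in(\R^2)^n$ have $i$th block $(1,y)$ and all other blocks zero. Set $\alpha_v=\sum_{i:\,v\in l_i}[v]_i$. The germs are then linear in the weights:
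\begin{equation}\label{eq:linear}
\xi:=\sum_i m_i[x_i]_i=\sum_v w(v)\,\alpha_v .
\end{equation}

\begin{theorem}\label{thm:germs}
For any germs $(l_i,x_i,m_i)$, $i=1,\ldots,n$, with $x_i\in D$, there is exactly one non-crossing weighting having these germs. It is a weighted T-tessellation unless $\xi$ lies in a finite union of hyperplanes which depends only on $L$ and $D$.
\end{theorem}

The proof occupies the next two subsections.

\subsection{Potentials and uniqueness}

The \emph{potential} of a weighting on $l_i$ is the piecewise affine function
\begin{equation}\label{eq:potential}
g_i(y)=\frac12\int|y-z|\,w_i(dz)-\frac{m_i}{2}|y-x_i|,\qquad y\in l_i,
\end{equation}
with $g_i=0$ if $w_i=0$. By Jensen's inequality $g_i\geq0$, and $g_i(y)>0$ if and only if $w_i$ charges both sides of $y$. Hence a weighting is non-crossing if and only if
\begin{equation}\label{eq:complementary}
g_i(v)g_j(v)=0\quad\text{at each crossing }v=l_i\cap l_j .
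\end{equation}
In the sense of distributions along $l_i$, we have $g_i''=w_i-m_i\delta_{x_i}$. For a weighted T-tessellation, $\{g_i>0\}=s_i^\circ$ and $g_i\leq m_i|s_i|$.

Consider two non-crossing weightings $w$ and $\tilde w$ with the same germs. Put
\[
d_i=g_i-\tilde g_i,\qquad \Gamma=\sum_i|d_i|'' ,
\]
and regard $\Gamma$ as an atomic signed measure on the plane. Each $d_i$ has compact support. So for smooth $\psi$, with $\partial_i$ the derivative along $l_i$,
\begin{equation}\label{eq:parts}
\int\psi\,d\Gamma=\sum_i\int_{l_i}|d_i|\,\partial_i^2\psi .
\end{equation}

\begin{lemma}\label{lem:kato}
The measure $\Gamma$ is non-negative.
\end{lemma}

\begin{proof}
The atom of $|d_i|''$ at $y\in l_i$ is
\begin{equation}\label{eq:kato}
|d_i|''\{y\}=
\begin{cases}
\sgn d_i(y)\cdot d_i''\{y\}&\text{if }d_i(y)\neq0,\\
|d_i'(y+)|+|d_i'(y-)|\ \geq\ \bigl|d_i''\{y\}\bigr|&\text{if }d_i(y)=0.
\end{cases}
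\end{equation}
Since $d_i''=w_i-\tilde w_i$ and $d_i$ vanishes at the ends of its chord, a negative atom can only occur at a crossing $v=l_i\cap l_j$. There $d_i''\{v\}=d_j''\{v\}$, and \eqref{eq:complementary} gives
\[
d_i(v)d_j(v)=-g_i(v)\tilde g_j(v)-\tilde g_i(v)g_j(v)\leq0 .
\]
If the product is negative, the two atoms cancel. If it is zero, one atom is at least $|d_i''\{v\}|$ and the other is at least $-|d_i''\{v\}|$.
\end{proof}

Taking $\psi=1$ in \eqref{eq:parts} now gives $\Gamma=0$. Taking $\psi(x)=|x|^2$ gives $d_i=0$ for all $i$, hence $w=\tilde w$. This proves uniqueness in Theorem \ref{thm:germs}. The argument also applies when some of the masses are zero.

\subsection{Algorithm for recovering the tessellation}

Let $\beta_i$ be the measure of mass $m_i$ and barycentre $x_i$ carried by two consecutive nodes of $l_i$ that enclose $x_i$. The algorithm maintains continuous functions $f_i\geq0$ on the lines $l_i$. They are affine between consecutive nodes, vanish outside the open chords, and satisfy $f_i(v)f_j(v)=0$ at crossings. The signed measure $\omega_i=\beta_i+f_i''$ always has mass $m_i$ and barycentre $x_i$. The \emph{residual} at $v=l_i\cap l_j$ is $r_v=|\omega_i\{v\}-\omega_j\{v\}|$. Start from $f_i=0$ and repeat the following steps as long as some residual is positive.
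\begin{enumerate}
\item Choose a crossing $v$ with the largest residual. Name its lines so that $\omega_i\{v\}>\omega_j\{v\}$.
\item Lower $f_j(v)$ until $r_v=0$ or $f_j(v)=0$.
\item If $r_v$ is still positive, raise $f_i(v)$ until $r_v=0$.
\end{enumerate}

\begin{proof}[End of the proof of Theorem \ref{thm:germs}]
Let $D$ lie in the closed ball $B(0,R)$, and let $\eta$ be the least distance between two nodes. Suppose that the neighbours of $v$ on $l_i$ are at distances $h_1$ and $h_2$. Raising $f_i(v)$ by $t$ moves masses $t/h_1$ and $t/h_2$ from $v$ to these neighbours, and lowering has the opposite effect. Thus an iteration cancels $r_v$ and increases the other residuals by at most $r_v\pi(\cdot)$, where $\pi$ is a probability on the neighbours of $v$ with mean $v$. It follows that
\[
\Psi=\sum_u r_u\,(R^2-|u|^2)
\]
decreases by at least $\eta^2r_v$, which is at least $\eta^2\Psi/(nR)^2$. The successive maximal residuals are therefore summable. An iteration changes the $f_i$ by at most $Rr_v$, so they converge, and all residuals vanish in the limit.

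In the limit we may define $w(v)=\omega_i\{v\}$, using any line $l_i$ through $v$. On one such line $f_i(v)=0$. Then $v$ is a minimum of $f_i$, and so $w(v)\geq0$. The potential $g_i$ is the sum of $f_i$ and the potential of $\beta_i$. The latter vanishes at all nodes. Hence \eqref{eq:complementary} holds, and existence is proved.

Suppose now that $\xi$ is not in the span of fewer than $2n$ of the vectors $\alpha_v$. By \eqref{eq:linear}, at least $2n$ nodes have positive weight. Let $s_i$ be the convex hull of the support of $w_i$. As $w$ is non-crossing, each of these nodes is an end of some $s_i$. There are at most $2n$ ends. So each $s_i$ has two distinct ends, and no node is an end of two segments. An end of $s_i$ at a crossing $l_i\cap l_j$ has positive weight. It therefore belongs to $s_j$, hence to $s_j^\circ$. The $s_i$ thus form a T-tessellation, and $w$ is positive exactly on its vertices.
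\end{proof}

\begin{remark}\label{rem:exact}
The proof shows that $\Psi$ decreases geometrically. Outside the exceptional hyperplanes, the $2n$ heaviest nodes are the true vertices after finitely many iterations. A candidate vertex set is certified by checking that it is that of a T-tessellation and that \eqref{eq:linear} has a positive solution on it. Hence the tessellation is found exactly in finitely many arithmetic operations.
\end{remark}

\subsection{A triangulation and its volumes}

For $T\in\mathcal{T}(L)$ define a matrix $M_T$ indexed by $V(T)$. The row of a boundary vertex is zero. If $v\in s_j^\circ$ and $s_j=[a,b]$, the non-zero entries of row $v$ are
\[
M_T(v,a)=\frac{|v-b|}{|a-b|},\qquad M_T(v,b)=\frac{|v-a|}{|a-b|}.
\]
This is the martingale walk of \cite{KS}, observed when it reaches the end of a segment. Set
\[
J(T)=\det(I+M_T)\prod_i|s_i| .
\]
Let $A_T$ be the square matrix with columns $\alpha_v$, $v\in V(T)$. The columns are listed segment by segment, the end with the smaller coordinate first.

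\begin{proposition}\label{prop:triangulation}
We have $\det A_T=J(T)>0$. The cones $A_T\R_+^{2n}$, $T\in\mathcal{T}(L)$, triangulate the simplicial cone spanned by the $2n$ vectors $\alpha_v$ with $v\in\partial D$.
\end{proposition}

\begin{proof}
In the $i$th block, take as a basis the vectors $[a]_i$ and $[b]_i$ given by the ends of $s_i$. This basis has determinant $|s_i|$, and in these bases $A_T$ becomes $I+M_T^{\top}$. Hence $\det A_T=J(T)$. For any real square matrix $M$,
\begin{equation}\label{eq:sign}
\max_u\sum_v|M(u,v)|\leq1\quad\Longrightarrow\quad\det(I+M)\geq0,
\end{equation}
because $I+tM$ is invertible for $0\leq t<1$. Any weighting carried by $V(T)$ is non-crossing, so uniqueness shows that $A_T$ is injective. Thus $J(T)>0$.

By Theorem \ref{thm:germs} the cones cover a dense subset of the large cone. They are closed and finite in number, so they cover all of it. By uniqueness, two of them intersect in the face spanned by their common vertices.
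\end{proof}

The section $\sum m_i=1$ is a triangulation of a simplex of dimension $2n-1$. A flip in the sense of \cite{KAMS} replaces exactly one vertex, so it is a passage between adjacent simplices.

\section{The Poisson T-tessellation}
\label{sec:poisson}

\subsection{Definition and density}

As in \cite{KAMS}, the invariant measure $dl$ on lines is scaled so that $\int|l\cap D|\,dl$ is the area $|D|$. Let $dT$ be the measure on T-tessellations of $D$ given by
\[
\int\phi(T)\,dT=\sum_{n\geq0}\frac1{n!}\int\sum_{T\in\mathcal{T}(\{l_1,\ldots,l_n\})}\phi(T)\;dl_1\cdots dl_n .
\]
The CRTT with parameter $\nu$ is proportional to $\nu^n\,dT$.

Let $\rho$ be a positive bounded measurable function on lines. Let $\bX$ be the Poisson process of germs in the plane with intensity
\begin{equation}\label{eq:intensity}
\rho(l)\,dl\;dx\;me^{-m}\,dm ,
\end{equation}
where $dx$ is length on $l$. For a constant $\rho$, the points have intensity $\rho$, the directions are uniform, and the masses follow the Gamma law with shape $2$.

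\begin{definition}
The Poisson T-tessellation $\bT_D$ is the tessellation associated by Theorem \ref{thm:germs} with the germs of $\bX$ located in $D$.
\end{definition}

\begin{theorem}\label{thm:density}
The density of $\bT_D$ with respect to $dT$ is
\begin{equation}\label{eq:density}
h_\rho(T)=\exp\Bigl(-\int\rho(l)\,|l\cap D|\,dl\Bigr)\;2^{-\nv(T)}\,\det(I+M_T)\prod_i\rho(l_i)\,|s_i| .
\end{equation}
Its supporting lines form a Poisson process with intensity $\rho(l)|l\cap D|\,dl$. Given $\bT_D$, the weights are independent and exponential, with rate $2$ at internal vertices and rate $1$ at boundary vertices.
\end{theorem}

\begin{proof}
The lines of the germs in $D$ form the stated Poisson process. Given these lines, the $x_i$ are independent and uniform on the chords. Since $m\,dm\,dy=dm\,d(my)$, the vector $\xi$ has Lebesgue density $\prod_i e^{-m_i}/|l_i\cap D|$ on the large cone of Proposition \ref{prop:triangulation}. In particular, it almost surely avoids the exceptional hyperplanes. Substitute $\xi=A_Tw$ on the cone of $T$. An internal weight is counted in two of the masses and a boundary weight in one. The conditional density of $(T,w)$ is therefore
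\[
\frac{J(T)}{\prod_i|l_i\cap D|}\exp\Bigl(-2\sum_{v\notin\partial D}w(v)-\sum_{v\in\partial D}w(v)\Bigr).
\]
This gives the law of the weights. Integrating them out and multiplying by the density of the line process gives \eqref{eq:density}.
\end{proof}

By Remark \ref{rem:exact}, $\bT_D$ can be simulated exactly. The proof also yields an identity valid for every generic line pattern:
\begin{equation}\label{eq:identity}
\sum_{T\in\mathcal{T}(L)}2^{-\nv(T)}\det(I+M_T)\prod_i|s_i|=\prod_i|l_i\cap D| .
\end{equation}

\begin{example}
Take three chords, each cut by the other two into three pieces of length $1$. They support $21$ nested tessellations, for which the determinant is $1$. These contribute $99/4$ to \eqref{eq:identity}. In the two remaining tessellations the arrows form a cycle, and each contributes $2^{-3}(1+2^{-3})2^3=9/8$. The total is $27$.
\end{example}

\subsection{Gibbs models and pseudolikelihood}

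Since $h_\rho>0$, every Gibbsian T-tessellation of \cite{KAMS,KA} has a density with respect to the law of $\bT_D$. Write $T(X)$ for the tessellation with germ pattern $X$.

\begin{corollary}\label{cor:gibbs}
Let $\bT$ have density $h$ with respect to the law of $\bT_D$. Give its vertices independent exponential weights with the rates of Theorem \ref{thm:density}. The resulting germs form a point process with density $h(T(X))$ with respect to the Poisson process \eqref{eq:intensity} in $D$. In particular, they form that Poisson process if and only if $\bT$ has the law of $\bT_D$.
\end{corollary}

\begin{proof}
The weighted tessellation has density $h(T)$ with respect to the weighted Poisson T-tessellation. Apply the bijection of Theorem \ref{thm:germs}.
\end{proof}

If $h>0$, the model is thus described by the single Papangelou intensity $h(T(X\cup\{\gamma\}))/h(T(X))$ of a germ $\gamma$. Every segment, blocking or not, can be removed by deleting its germ. Besag's pseudolikelihood applies as it stands. Moreover, any exact test of the Poisson hypothesis gives an exact randomized test for an observed tessellation.

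\subsection{Fitting a wrong model}

Let $\rho_\theta(l)=\exp(\theta^\top t(l))$, where $t$ is a bounded vector of line statistics. By \eqref{eq:density} the log-likelihood is, up to a term free of $\theta$,
\[
\theta^\top\sum_i t(l_i)-\int e^{\theta^\top t(l)}\,|l\cap D|\,dl .
\]
This is also Besag's log-pseudolikelihood of the germs, whichever weights were drawn. At a maximum, the mean of $\sum_i t(l_i)$ under the fitted model equals the observed value, regardless of how the data were generated. For a constant $\rho$ the estimate is $n/|D|$, and the fitted model has on average exactly the observed number $n+1$ of cells. So the bias found in \cite[Section 2.6]{KA} does not occur with this model.

\section{Extension to the whole plane}
\label{sec:plane}

\subsection{Existence and uniqueness}

From now on $\rho$ depends only on the direction of the line, and is bounded away from $0$ and $\infty$. Then $\bX$ is stationary. Constants $c,C>0$ depend only on $\rho$.

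A weighted T-tessellation of the plane is a locally finite family of bounded segments, on distinct lines with no three concurrent, such that the relative interiors are disjoint and each end lies in the relative interior of another segment. The vertices carry positive weights. Germs and potentials are defined as before. Lemma \ref{lem:kato} remains true with the same proof, and so does \eqref{eq:parts} when $\psi$ has compact support. In this section, random tessellations are understood to carry their weights.

\begin{theorem}\label{thm:plane}
There is a weighted T-tessellation $\bT=\Phi(\bX)$ of the plane, with $\Phi$ measurable, which has germs $\bX$ and the following properties.
\begin{enumerate}
\item[(i)] If the domains $D_k$ increase to the plane, then for any bounded set $B$ the probability that $\bT_{D_k}$ and $\bT$ have the same segments meeting $B$ tends to $1$.
\item[(ii)] $\bT$ is stationary and mixing. It is isotropic if $\rho$ is constant. Its cells are bounded convex polygons.
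\item[(iii)] Every stationary weighted T-tessellation whose germs have the law of $\bX$ is almost surely the image of its germs under $\Phi$.
\item[(iv)] Given the segments of $\bT$, its weights are independent and exponential with rate $2$. The typical segment carries $k$ vertices, ends included, with probability $(k-1)2^{-k}$, $k\geq2$. In particular, one segment in four is non-blocking.
\end{enumerate}
\end{theorem}

\subsection{Limits of bounded models}

Compactness rests on the following estimate, proved in Appendix \ref{app:length}.

\begin{proposition}\label{prop:length}
If $B(z,1)\subset D$ and $r\geq1$, then $\bT_D$ satisfies
\begin{equation}\label{eq:tail}
\prob\bigl[\text{a segment of length at least $r$ meets }B(z,r)\bigr]\leq C\exp(-cr^{1/7}).
\end{equation}
\end{proposition}

Call a random weighted T-tessellation of the plane \emph{regular} if it meets three conditions. Its germs have the law of $\bX$. It satisfies \eqref{eq:tail} for all $z$ and all $r\geq1$, with the same constants. Given its segments, its weights are independent and exponential with rate $2$.

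Label the germs $1,2,\ldots$ by distance to the origin. The \emph{code} of a tessellation lists, for each $i$, the labels of the two segments on which $s_i$ ends and the weights of these two ends. The label $0$ stands for $\partial D$. A germ outside $D$ receives labels $0$ and weights $1$. Codes lie in the Polish space $(\mathbb{N}^2\times(0,\infty)^2)^{\mathbb{N}}$.

We use the compactness theorem for stable convergence \cite{JM}. Suppose that the pairs $(\bX,\mathbf{C}_k)$ have a fixed first marginal and tight second marginals. Then there is a pair $(\bX,\mathbf{C})$ such that, along a subsequence,
\begin{equation}\label{eq:stable}
\mean f(\bX,\mathbf{C}_k)\longrightarrow\mean f(\bX,\mathbf{C})
\end{equation}
for all bounded measurable $f$ that are continuous in the second argument. Convergence of tessellations will mean \eqref{eq:stable} for their codes. A functional is \emph{local} if it depends measurably on $\bX$ and on the segments meeting a fixed ball, and continuously on the weights carried by these segments.

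\begin{lemma}\label{lem:compact}
Consider either a sequence of regular tessellations, or a sequence $\bT_{D_k}$ in which the domains are independent of $\bX$ and contain any given ball with probability tending to $1$. Then a subsequence converges to a regular tessellation, and local functionals converge in law along it.
\end{lemma}

\begin{proof}
A germ lies on its segment. By \eqref{eq:tail}, all segments that meet a given ball, or touch a segment meeting it, have their germs in a larger fixed ball, with probability arbitrarily close to $1$ for all large $k$. So each label in the code is tight, and is non-zero with probability tending to $1$. The number of vertices in a ball is tight too. Since the weights are conditionally exponential, each weight is tight in $(0,\infty)$. Hence a subsequence converges.

The incidence conditions involve the labels of two germs at a time, so they hold in the limit. The event in \eqref{eq:tail} is an increasing union of events involving finitely many labels, so the bound holds in the limit. This gives local finiteness. By the first observation, a local functional agrees with high probability with one that involves only the codes of the germs in a fixed ball. Thus it converges in law. It follows that the equations defining the germs hold in the limit. So does the conditional law of the weights in a ball, given the segments meeting that ball. Letting the ball grow completes the proof.
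\end{proof}

\subsection{Odd cycles and rigidity}

In the plane, $|x|^2$ can no longer be used in \eqref{eq:parts}. It is replaced by a parity argument. A \emph{pinwheel} is a triple of segments with $s\to s'\to s''\to s$. The next statement is proved in Appendix \ref{app:pinwheel}.

\begin{proposition}\label{prop:pinwheel}
Consider any limit of tessellations $\bT_{D_k}$ as in Lemma \ref{lem:compact}. Almost surely, a pinwheel can be reached from each of its segments by following arrows.
\end{proposition}

\begin{lemma}\label{lem:rigid}
Let $T$ and $\tilde T$ be weighted T-tessellations of the plane with the same germs. Suppose that a pinwheel can be reached from each segment of $T$. If $\Gamma=0$, then $T=\tilde T$, weights included.
\end{lemma}

\begin{proof}
Let $d_i(y)=0$. Since $\Gamma\{y\}=0$, formula \eqref{eq:kato} has two consequences.
\begin{enumerate}
\item[(a)] If no other line $l_j$ through $y$ has $d_j(y)\neq0$, then $d_i$ vanishes near $y$.
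\item[(b)] If $y=l_i\cap l_j$ and $d_j(y)$ has sign $\sigma\neq0$, then $\sigma d_i\leq0$ near $y$.
\end{enumerate}
For (b), note that $(|d_i|+\sigma d_i)''\{y\}=\Gamma\{y\}=0$, and that $|d_i|+\sigma d_i$ is piecewise affine, non-negative and zero at $y$.

Let $s_i$ denote the segments of $T$. Suppose that $d_i(y)=0$ with $y\in s_i^\circ$. Then $\tilde g_i(y)=g_i(y)>0$. By \eqref{eq:complementary}, both potentials of any other line through $y$ vanish at $y$, so (a) applies. The zero set of $d_i$ is thus open and closed in $s_i^\circ$. Hence $d_i$ has a constant sign $\sigma_i\in\{-1,0,1\}$ on $s_i^\circ$.

Suppose that $\sigma_i\neq0$ and that $s_i$ ends at $v\in s_j^\circ$. We claim that $\sigma_j=-\sigma_i$. If $d_i(v)=0$, this follows from (a) and (b). Otherwise $\tilde g_i(v)>0=g_i(v)$, so that $\sigma_i=-1$. Then $\tilde g_j(v)=0<g_j(v)$, so that $\sigma_j=1$.

A non-zero sign therefore alternates along arrows, which is impossible around a pinwheel. So all $\sigma_i$ vanish, and $\tilde g_i=g_i$ on $s_i$. The set $\{\tilde g_i>0\}$ is an interval containing $s_i^\circ$ and neither end of $s_i$. Thus $\tilde g_i=g_i$ on $l_i$, and $\tilde w_i=w_i$.
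\end{proof}

\subsection{Proof of Theorem \ref{thm:plane}}

\emph{A stationary solution.} Translate $[-k,k]^2$ by an independent uniform vector of $[-k,k]^2$, and call the result $D_k$. A fixed translation changes the law of $(\bX,D_k)$ by $O(1/k)$ in total variation. Lemma \ref{lem:compact} therefore gives a stationary regular limit $\bT$, and Proposition \ref{prop:pinwheel} applies to it.

\emph{Uniqueness among stationary solutions.} Let $\tilde\bT$ be any stationary weighted T-tessellation with germs $\bX$. Take $\bT$ and $\tilde\bT$ conditionally independent given $\bX$, so that the pair is stationary. Each measure $|d_i|''$ has total mass zero. By \eqref{eq:kato} its negative part has mass at most $2m_i$, so its total variation is at most $4m_i$, which is integrable. Apply Campbell's formula to the points $x_i$ marked by these measures. It shows that $\Gamma$ has intensity zero. Since $\Gamma\geq0$, we get $\Gamma=0$ almost surely, and Lemma \ref{lem:rigid} gives $\tilde\bT=\bT$.

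Taking for $\tilde\bT$ a copy of $\bT$ shows that the conditional law of $\bT$ given $\bX$ is a point mass. So $\bT=\Phi(\bX)$, and (iii) is proved. By (iii), $\Phi$ commutes almost surely with each rigid motion that preserves the law of $\bX$. Hence $\bT$ inherits mixing from $\bX$, and isotropy when $\rho$ is constant.

The cells are convex, since their angles are at most $\pi$. An unbounded cell would contain a half-strip free of germs. There is almost surely none. Indeed, a half-strip of width at least $2\epsilon$ starting in a given ball contains a member of a fixed family of $r\times\epsilon$ rectangles, whose size is polynomial in $r$. Each rectangle is empty with probability at most $e^{-c\epsilon r}$. This proves (ii).

\emph{Uniqueness among regular solutions.} Now let $\tilde\bT$ be regular with germs $\bX$, but not necessarily stationary. Compare it with $\Phi(\bX)$, and set
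\[
\mathbf{e}(z)=\sum_i\int_{l_i\cap B(z,1)}|d_i| .
\]
The bounds $g_i\leq m_i|s_i|$ and \eqref{eq:tail} show that $\sup_z\mean\mathbf{e}(z)^2<\infty$. Translate $\tilde\bT$ by an independent uniform vector of $B(0,R)$. The result is regular. Its subsequential limits as $R\to\infty$ are stationary, so by (iii) they are given by $\Phi$. Convergence of local functionals and uniform integrability yield
\[
R^{-2}\int_{B(0,R)}\mean\mathbf{e}(z)\,dz\longrightarrow0 .
\]
Take a smooth $\psi\geq0$ equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Applying \eqref{eq:parts} to $\psi(\cdot/R)$ gives
\[
\mean\Gamma(B(0,R))\leq CR^{-2}\int_{B(0,3R)}\mean\mathbf{e}(z)\,dz\longrightarrow0 .
\]
Again $\Gamma=0$, and $\tilde\bT=\Phi(\bX)$.

\emph{Convergence.} In (i), every subsequential limit of $\bT_{D_k}$ is regular, hence equal to $\Phi(\bX)$. In \eqref{eq:stable}, take for $f$ a bounded distance to the code of $\Phi(\bX)$. This shows that the codes converge in probability. Labels are discrete, so (i) follows from \eqref{eq:tail}.

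\emph{The typical segment.} The first claim of (iv) is part of regularity. The law of the mass and number of vertices of the typical segment is the same whether segments are centred at their germs or at their midpoints. With the first choice, the mass has Laplace transform $(1+t)^{-2}$. With the second, it is a sum of $\mathbf{K}$ independent exponentials of rate $2$, where $\mathbf{K}$ is the number of vertices. Setting $\zeta=2/(2+t)$, we obtain
\[
\mean\zeta^{\mathbf{K}}=\frac{\zeta^2}{(2-\zeta)^2}=\sum_{k\geq2}(k-1)2^{-k}\zeta^k .
\]
This completes the proof. \qed

\section{Conclusion}

On a bounded domain, weighted T-tessellations and marked point patterns are two coordinate systems for the same space, and the change of coordinates is piecewise linear with an explicit Jacobian. Methods for point processes therefore apply to T-tessellations directly. The Poisson process gives a reference model with a known likelihood, an exact sampler and a unique stationary extension.

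Theorem \ref{thm:plane} concerns this reference model. It makes no claim about whole-plane limits of the CRTT or of models with interacting germs, and it gives no rate of convergence. A rate would be a natural first step towards limit theorems for such models. It would also be of interest to know the mean length per unit area of the Poisson T-tessellation, and whether the triangulation of Proposition \ref{prop:triangulation} is induced by a convex function.

\appendix

\section{Long segments are rare}
\label{app:length}

We prove Proposition \ref{prop:length}. The idea is that the germs close to a long segment force many vertices onto a few segments nearly parallel to it. For a large integer $N$, put $B_N=B(z,7N)$ and consider three events.
\begin{enumerate}
\item[(E1)] Each segment of $\bT_D$ contained in $B_N$ carries at most $N^{1/7}$ vertices.
\item[(E2)] For each germ $(l,x,m)$ of $\bX$ in $B_N$, at most $N^{1/7}$ germs in $B_N$ lie within distance $4$ of $l$ and make an angle at most $1/N$ with $l$.
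\item[(E3)] For each germ $(l,x,m)$ of $\bX$ in $B_N$, cut the two strips of width $N^{-1/2}$ bordering $l$ into \emph{blocks} of length $N^{2/3}$, starting at $x$. Each block within distance $2N$ of $x$ has a germ in its interior.
\end{enumerate}
Let $k_i$ be the number of vertices on $s_i$. By Theorem \ref{thm:density}, the conditional mean of $e^{m_i/2}$ given the segments is at least $(4/3)^{k_i}$. Hence
\[
\mean\sum_{s_i\subset B_N}(4/3)^{k_i}\leq\mean\sum_{x_i\in B_N}e^{m_i/2}\leq CN^2,
\]
and Markov's inequality controls (E1). For the other two events we use Mecke's formula. In (E2), the number of other germs counted is Poisson with mean at most $C$. In (E3), each block has area $N^{1/6}$. Altogether, the three events hold for all $N\geq r-1$, except with probability at most $C\exp(-cr^{1/7})$.

Assume that they do, that $r$ is large, and that the event in \eqref{eq:tail} occurs. Among the segments with $\dist(z,s)\leq2|s|$, let $s$ be the longest. Put $\ell=|s|\geq r$ and $N=\lfloor\ell\rfloor$. A segment within distance $1$ of $s$ is within distance $3\ell+1\leq4\ell$ of $z$. By maximality its length is at most $2\ell$, and so it is contained in $B_N$.

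The ball $B(z,1)$ contains a point at distance at least $1$ from the line of $s$. Regard $s$ as horizontal and this point as lying above it. The triangle with base $s$ and this apex lies in $D$. At height $h$, its sides have moved horizontally by at most $4\ell h$. So $D$ contains in its interior the rectangle $Q$ of height $N^{-1/2}$ standing on the middle half of $s$. Among the blocks attached to the germ of $s$, choose at least $N^{1/3}/5$ inside $Q$, at distance at least $N^{2/3}$ from one another and from the vertical sides of $Q$. Pick a germ in each.

Call a segment \emph{flat} if its angle with $s$ is at most $1/N$. A flat segment meeting $Q$ has its germ within distance $N^{-1/2}+2\ell/N\leq4$ of the line of $s$. By (E2) there are at most $N^{1/7}$ such segments, $s$ included. By (E1) they carry at most $N^{2/7}$ vertices in all.

Discard the chosen germs whose own segments are flat. From each remaining germ, move down its segment to the lower end. If the segment met there is not flat, move down it in turn, and so on. The total horizontal displacement is at most $N^{-1/2}\cot(1/N)\leq N^{1/2}$, and the path cannot cross $s$. So it stays in $Q$ and stops at a vertex on a flat segment. Different blocks give different vertices, because $2N^{1/2}<N^{2/3}$. Therefore
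\[
N^{1/3}/5-N^{1/7}\leq N^{2/7},
\]
which is false for large $N$. Small values of $r$ are absorbed in $C$. \qed

\section{Every segment leads to a pinwheel}
\label{app:pinwheel}

We prove Proposition \ref{prop:pinwheel} by a local insertion argument, in the manner of Kesten's pattern theorem \cite{Kesten}. Almost surely no segment is vertical. Starting from a segment $s^0$, let $v^t$ be the right end of $s^t$, and let $s^{t+1}$ be the segment containing $v^t$ in its relative interior. The abscissae of the $v^t$ increase strictly, so the $s^t$ are distinct. In a bounded domain this path stops at the boundary.

For an internal vertex $v$, let $\varepsilon(v)\leq1$ be the smaller of two numbers: the sine of the angle at $v$, and the distance from $v$ to the boundary and to the segments not containing $v$. We show that, in the limit, $\sum_t\varepsilon(v^t)^{10}$ is finite on every path that avoids pinwheels. We then show that this sum is infinite on every path.

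\subsection{Inserting a pinwheel}

Let $T$ be a T-tessellation of $D$ in which $s_i$ ends at $v\in s_j^\circ$. Write $\varepsilon=\varepsilon(v)$. Take $v$ as origin. Let $e_1$ point along $s_j$ and $e_2$ into $s_i$, both with length $\varepsilon/4$. Put
\[
u=-e_1,\qquad u'=3e_1,\qquad p=e_2,\qquad p'=3e_2,\qquad q=e_1+2e_2 .
\]
Shorten $s_i$ so that it ends at $p$, and add the segments $s_a=[u,q]$ and $s_b=[p',u']$. Since $2p=u+q$ and $3q=2p'+u'$, the result is a T-tessellation $T'$. The arrow $s_i\to s_j$ is replaced by
\[
s_i\to s_a\to s_b\to s_i,\qquad s_a\to s_j,\qquad s_b\to s_j .
\]
As $s_j$ does not end on $s_i$, exactly one new pinwheel is created.

We claim that
\begin{equation}\label{eq:ratio}
J(T')\geq\tfrac{4}{15}\,|s_a|\,|s_b|\,J(T).
\end{equation}
Without changing the determinant, replace the column $\alpha_p$ of $A_{T'}$ by
\[
\alpha_p+\tfrac16\bigl(2\alpha_{p'}+\alpha_{u'}-3\alpha_q-3\alpha_u\bigr)
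=\tfrac43\bigl[\tfrac32e_2\bigr]_i+\tfrac16[u']_j-\tfrac12[u]_j
=\tfrac4{15}\alpha_v+\tfrac{16}{15}\alpha^*,
\]
where
\[
\alpha^*=\bigl[\tfrac{15}8e_2\bigr]_i+\tfrac5{32}[u']_j-\tfrac{15}{32}[u]_j-\tfrac14[v]_j .
\]
The four rows of blocks $a$ and $b$ now vanish outside the columns $u,q,p',u'$. The corresponding minor is $\pm|s_a||s_b|$. By linearity in one column,
\[
J(T')=|s_a|\,|s_b|\,\bigl|\tfrac4{15}J(T)+\tfrac{16}{15}\det A^*\bigr|,
\]
where $A^*$ is $A_T$ with $\alpha_v$ replaced by $\alpha^*$. Change bases as in Proposition \ref{prop:triangulation}, using $\frac{15}8e_2$ instead of $v$ as an end of $s_i$. All other vertices of $T$ on $s_i$ lie on this shortened segment. The points $u,u',v$ lie on $s_j$, and the absolute values of their coefficients in $\alpha^*$ sum to $7/8<1$. Hence \eqref{eq:sign} gives $\det A^*\geq0$, and \eqref{eq:ratio} follows.

Now move $u,u',p,p'$ slightly along their axes, and let $q$ be the intersection of the lines $up$ and $p'u'$. Keep the coefficient $4/15$ fixed. All other coefficients depend only, and continuously, on the coordinates of the four points in the frame $(e_1,e_2)$. Since $7/8<1$, the bound \eqref{eq:ratio} persists when these coordinates vary in an absolute neighbourhood of their initial values.

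Let $\phi$ be the angle at $v$. Lines cutting the two axes at distances $y_1,y_2$ from $v$, at points a distance $d$ apart, have measure
\[
dl=\frac{y_1y_2\sin^2\phi}{\pi d^3}\,dy_1\,dy_2 .
\]
So the admissible pairs $(l_a,l_b)$ have measure at least $c(\varepsilon\sin^2\phi)^2\geq c\varepsilon^6$. Also $|s_a|$ and $|s_b|$ are at least $c\varepsilon\sin\phi\geq c\varepsilon^2$. By \eqref{eq:density} and \eqref{eq:ratio}, integrating over admissible pairs gives
\begin{equation}\label{eq:cost}
\iint h_\rho(T')\,dl_a\,dl_b\geq c\,\varepsilon(v)^{10}\,h_\rho(T).
\end{equation}

\subsection{Paths that avoid pinwheels}

Fix a ball $B$ centred at the origin and an integer $K$. Let
\[
S_K(T)=\sum_{s^0}\ \sum_{t<K}\varepsilon(v^t)^{10},
\]
where $s^0$ runs over the segments with left end in $B$ for which $s^0,\ldots,s^K$ exist and belong to no pinwheel. For each term, insert a pinwheel at $v^t$. The left end of $s^0$ does not move.

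The tessellation $T'$ and this left end determine $T$, $s^0$, $t$, $l_a$ and $l_b$. Indeed, $t$ is the first time at which the path in $T'$ belongs to a pinwheel. The next segment of the path is $s_a$, and $s_b$ completes the only pinwheel containing $s_a$. Erasing these two segments and prolonging $s^t$ restores $T$. By the definition of $dT$, this injection carries $dT\,dl_a\,dl_b$ to a restriction of $dT'$. Summing \eqref{eq:cost} thus gives
\[
c\,\mean S_K(\bT_D)\leq\mean\#\{\text{segments of $\bT_D$ with left end in }B\}.
\]
By Proposition \ref{prop:length}, the right-hand side is bounded uniformly over $D\supset B(0,1)$.

By \eqref{eq:tail}, $S_K$ agrees with a local functional with probability arbitrarily close to $1$. Lemma \ref{lem:compact} and Fatou's lemma bound its mean in the limit tessellation, uniformly in $K$. Let $K\to\infty$, use Fatou's lemma again, and then let $B$ grow. Almost surely, every path of the limit that avoids pinwheels satisfies
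\begin{equation}\label{eq:finite}
\sum_t\varepsilon(v^t)^{10}<\infty .
\end{equation}

\subsection{Divergence of the sum}

Let $r$ be a large integer, $N=r^{61}$ and $R=2rN$. Tile the plane with squares of side $r$, one of them centred at the origin. For a given square, consider the lines of the germs within distance $2r$ of it. Call the square \emph{bad} if two of these lines make an angle with sine less than $r^{-6}$, or if one passes within $r^{-6}$ of the intersection of two others. By Mecke's formula, this has probability at most
\[
Cr^4\,(r^{-6}+r\cdot r^{-6})\leq C/r .
\]
The range of dependence, counted in squares, is bounded independently of $r$.

A \emph{chain} is a sequence of $N$ distinct squares, starting at the central one, in which consecutive squares touch. There are at most $8^N$ chains, and a chain has $2^N$ subsets. So the probability that some chain has at least $N/2$ bad squares is at most $16^N(C/r)^{cN}$. By \eqref{eq:tail}, the probability that a segment of length at least $r$ meets $B(0,2R)$ is at most $CR^2\exp(-cr^{1/7})$. Both bounds are summable in $r$. Almost surely, neither event occurs for large $r$.

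Take any path in the limit tessellation. By local finiteness it leaves every ball. For large $r$, its first vertex $v^0$ lies in the central square. As long as the path stays in $B(0,R)$, consecutive vertices are less than $r$ apart. Erasing loops from the sequence of squares they visit, and keeping the first $N$ squares, yields a chain. At least $N/2$ of its squares are not bad, and each of these contains some $v^t$. Every segment within distance $1$ of such a vertex has its germ within distance $2r$ of the square, so $\varepsilon(v^t)\geq r^{-6}$. Hence
\[
\sum_t\varepsilon(v^t)^{10}\geq\tfrac12Nr^{-60}=r/2
\]
for all large $r$. No path satisfies \eqref{eq:finite}, so every path meets a pinwheel. \qed

\end{document}
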